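# REX: Ridge Extrapolation and the Limits of Gradient Proxies for Fisher Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection of $k$ examples by log-determinant Fisher information has a $(1-1/e)$ guarantee when the target model's gradients are known. SPICE (Chang et al., 2026) lowers the cost by substituting the gradients of a small proxy. We ask how small the proxy can become before the guarantee is lost. We consider gradients with $\alpha\|g\|^2\le1$, large budgets $k$, ambient dimension at least $k^2$, and proxies fixed before the data is seen. No selector guarantees a constant fraction of the optimum from a linear proxy of dimension $o(k/\log^2k)$. The same holds for an arbitrary nonlinear proxy that keeps $o(k/\log^5k)$ bits per example. The hard instances contain no gradient conflict. The linear bound is sharp: on datasets of size polynomial in $k$, our polynomial-time selector REX reaches $(1-1/e)\,\mathrm{OPT}-\epsilon k$ in expectation from a Gaussian proxy of dimension $O_\epsilon(k/\log^2k)$. With unlimited computation, the least linear dimension that limits the expected loss to $\epsilon k$ is $\Theta(k\log^2(1/\epsilon)/\log^2k)$, for $k^{-c}\le\epsilon\le c$ and an absolute constant $c>0$.

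## 1 Introduction

Gradient-based data selection looks for a small training set whose gradients carry as much information as possible. A standard measure is the log-determinant of the regularized Fisher matrix. It is monotone and submodular, so greedy selection attains $1-1/e$ of the optimum (Nemhauser et al., 1978). Chang et al. (2026) bound the decay of its marginal gains by squared gradient inner products, and their selector SPICE adds a penalty for conflicting gradients.

Much of SPICE's efficiency comes from computing gradients with a proxy model. Its experiments find that small proxies transfer well within a model family and less well across families. Its theory covers only the gradients used for scoring and gives no guarantee for the target. This leaves a question: *how much must a proxy retain about each example for the selected set to be informative for the target model?*

The Johnson–Lindenstrauss lemma preserves all inner products to constant additive accuracy in $O(\log n)$ dimensions. Preserving the volumes of all $k$-subsets is known to be possible in $O(k\log n)$ dimensions (Magen and Zouzias, 2008). We show that the requirement for selection is nearly linear in $k$, and yet is smaller than $k$.

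Our key observation is that a small proxy can miss differences in the Fisher spectrum that leave its first $O(\log k)$ moments unchanged. Two groups of examples can agree in all these moments while one is far more informative than the other. Conversely, a Gaussian proxy accurately measures the Fisher utility under *heavy* regularization, and about $\log k$ such measurements can be extrapolated to the true utility. The two effects meet at dimension $k/\log^2k$.

For bounded gradients, large $k$ and data-independent proxies, our contributions are as follows.

(1) **Lower Bounds.** In ambient dimension at least $k^2$, the worst-case approximation ratio tends to zero for linear proxies of dimension $o(k/\log^2k)$. It also tends to zero for arbitrary proxies with $o(k/\log^5k)$ bits per example. Both bounds hold against unlimited computation and on conflict-free data.

(2) **Matching Algorithm.** On polynomial-size datasets, REX (**R**idge-**EX**trapolated selection) recovers the $(1-1/e)$ guarantee up to an additive $\epsilon k$ from $O_\epsilon(k/\log^2k)$ dimensions. It runs in polynomial time and reuses one projection for all $k$ steps.

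(3) **Sharp Trade-off.** In the same setting, the best worst-case loss per selected example from $m\le ck$ linear dimensions is $k^{-\Theta(\sqrt{m/k})}$, up to constant factors.

## 2 Theoretical Guarantees

### 2.1 Preliminaries

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1 (Fisher Utility).** An *instance* is a list $g_1,\dots,g_n\in\mathbb R^d$ with $\|g_x\|\le1$, where the scale $\sqrt\alpha$ has been absorbed into the gradients. Put

$$A_S=\sum_{x\in S}g_xg_x^\top,\qquad F(S)=\log\det(I+A_S),\qquad \mathrm{OPT}=\max_{|S|\le k}F(S)\le k\log2 .$$

The marginal gain is $\Delta_x(S)=F(S\cup\{x\})-F(S)$. An instance is *conflict-free* if $g_x^\top g_y>0$ for all $x,y$.

The norm bound is the single-example case of the condition $\alpha\|\mathbf F_S\|<1$ in Chang et al. We do not impose that condition on larger sets, and our hard instances do not satisfy it. On a conflict-free instance, SPICE's conflict score on the true gradients is identically zero.

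**Definition 2 (Proxy).**

- A *linear proxy of dimension $m$* is a random matrix $\Pi\in\mathbb R^{m\times d}$. Its outputs are the vectors $\Pi g_x$, given exactly.
- A *$b$-bit proxy* is a random family of measurable maps $f_x:\mathbb R^d\to\{0,1\}^b$. Its outputs are the strings $f_x(g_x)$.

In both cases the proxy is drawn independently of the instance. A *selector* sees the proxy and its outputs and returns a set $S$ with $|S|\le k$.

Linear proxies include random projections and, by the chain rule, the gradients of any $m$-parameter reparametrization of the target at the same checkpoint. A $b$-bit proxy may compute anything from an example's exact target gradient.

### 2.2 Small Proxies Lose Every Constant Factor

**Theorem 1 (Collapse of the approximation ratio).** *For every $\delta\in(0,1)$ there are $c_\delta>0$ and integers $M,k_0$ with the following property. Let $k\ge k_0$, $n=Mk$ and $d\ge k^2$. Suppose that a selector uses either*

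*(a) a linear proxy of dimension $m\le c_\delta k/\log^2k$, or*

*(b) a $b$-bit proxy with $b\le c_\delta k/\log^5k$.*

*Then some conflict-free instance has $\mathrm{OPT}\ge k/1000$ and $\mathbb E F(S)\le\delta\cdot\mathrm{OPT}$.*

The proof is in Appendices A–D. Giving the selector the exact conflict scores would not help, since they are all zero.

### 2.3 The Optimal Loss for Linear Proxies

**Theorem 2 (Guarantee of REX).** *Let $k$ be sufficiently large and $m\le k\le n\le e^{\log^2k}$. Let $\Pi$ have independent $N(0,1/m)$ entries, and put $\epsilon_m=k^{-\sqrt{m/k}/50}$. On every instance, in any dimension $d$:*

*(a) the polynomial-time selector REX satisfies $\mathbb EF(S)\ge(1-1/e)\,\mathrm{OPT}-C\epsilon_mk$;*

*(b) an exhaustive-search selector satisfies $\mathbb EF(S)\ge\mathrm{OPT}-C\epsilon_mk$.*

The proof is in Appendices E–G. On the instances with $\mathrm{OPT}\ge k/1000$, part (a) gives the ratio $1-1/e-\epsilon$ at $m=O_\epsilon(k/\log^2k)$. So Theorem 1(a) has the right order. The outputs can also be rounded to $O_\epsilon(k/\log k)$ bits per example (Appendix G), so Theorem 1(b) is tight within a factor $O(\log^4k)$.

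**Theorem 3 (Loss lower bound).** *Let $k$ be sufficiently large, $n=2k$, $d\ge k^2$ and $m\le ck$. For every selector using a linear proxy of dimension $m$, some conflict-free instance has*

$$\mathrm{OPT}-\mathbb EF(S)\ \ge\ c\,k^{1-C\sqrt{m/k}} .$$

The proof is in Appendix D.

**Corollary 1 (Optimal proxy dimension).** *Let $k$ be sufficiently large, $2k\le n\le e^{\log^2k}$, $d\ge k^2$ and $k^{-c}\le\epsilon\le c$. The least dimension of a linear proxy from which some selector achieves $\mathbb EF(S)\ge\mathrm{OPT}-\epsilon k$ on every instance is*

$$\Theta\!\left(\frac{k\log^2(1/\epsilon)}{\log^2k}\right).$$

This follows by solving Theorems 2(b) and 3 for $m$, after padding the hard instance with zero gradients.

## 3 Hard-Instance Analysis

We first turn a kernel into conflict-free gradients. Given $K\succeq0$ of size $n\times n$, let $X\in\mathbb R^{n\times(d-1)}$ have independent $N(0,K)$ columns and rows $X_x$. Define

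$$g_x=\bigl(2^{-1/2},\ X_x/\sqrt{d-1}\bigr),\qquad F^K(S)=\log\det(I+K_S),\tag{1}$$

where $K_S$ is the principal submatrix indexed by $S$.

**Lemma 1 (Conflict-free embedding).** *Fix $M$. Let $k$ be large, $k\le n\le Mk$, $d\ge k^2$ and $\max_xK_{xx}\le0.4$. With probability at least $1-2e^{-k}$, (1) is a conflict-free instance and $|F(S)-F^K(S)|\le2k^{2/3}$ for all $|S|\le k$.*

The proof is in Appendix D. The next definition isolates what a proxy fails to see.

**Definition 3 (Hidden Pair).** Consider two laws $\mathcal K_+,\mathcal K_-$ on $k\times k$ positive semidefinite matrices. Assume that under each, the largest diagonal entry is always at most $k$, and is at most $0.4$ except with probability $k^{-2}$. Write

$$\mathcal I_\pm=\mathbb E_{K\sim\mathcal K_\pm}\log\det(I+K).$$

The pair is *hidden* from a class of proxies if, for every fixed proxy in the class, the two laws of its outputs on (1) are within total variation distance $k^{-2}$.

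**Proposition 1 (Hidden information gaps).** *Fix $\gamma>0$. There is $c_\gamma>0$ such that the following hold for large $k$ and $d\ge k^2$.*

*(a) A pair with $\mathcal I_+\ge k/500$ and $\mathcal I_-\le\gamma k$ is hidden from linear proxies of dimension at most $c_\gamma k/\log^2k$.*

*(b) A pair with the same two bounds is hidden from $b$-bit proxies with $b\le c_\gamma k/\log^5k$.*

*(c) For $m\le k/2048$, a pair with $\mathcal I_+-\mathcal I_-\ge c\,k^{1-C\sqrt{m/k}}$ is hidden from linear proxies of dimension $m$.*

**Why squared inner products are insufficient.** In part (a), the informative kernel has many eigenvalues equal to $1$, while the uninformative kernel has only large nonzero eigenvalues. Nevertheless, $\mathbb E\operatorname{tr}K^j$ is the same for both kernels for every $j\le3\log k$. The case $j=2$ is the total squared interaction, the quantity behind SPICE's perturbation bound. Adding logarithmically many further terms of the Neumann series still does not separate the two kernels in expectation.

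## 4 Methodology

The Fisher utility computed directly from $m$-dimensional outputs of bounded norm is $O(m\log(1+k/m))$. This is $o(k)$ at our threshold, so it cannot approximate $F$. REX corrects it in three steps. Throughout this section, $k/\log^2k\le m\le k$.

### 4.1 Corrected Ridge Scores

Write $\tilde g_x=\Pi g_x$ and $P_S=\sum_{x\in S}\tilde g_x\tilde g_x^\top$. For a ridge $\kappa\ge4k/m$ and an $m\times m$ matrix $P\succeq0$, define

$$\Phi_\kappa(P,\mu)=\log\det\frac{P+\mu I}{\kappa}+m\Bigl(1-\frac\mu\kappa\Bigr),\qquad \mu_\kappa(P)=\arg\max_{\mu\in[\kappa/2,\kappa]}\Phi_\kappa(P,\mu).$$

The objective is strictly concave in $\mu$. We use the scores

$$\widehat F_\kappa(S)=\Phi_\kappa\bigl(P_S,\mu_\kappa(P_S)\bigr),\qquad \widehat\Delta_{\kappa,x}(S)=\log\bigl(1+\tilde g_x^\top(P_S+\mu_\kappa(P_S)I)^{-1}\tilde g_x\bigr).$$

They estimate the heavily regularized utility $F_\kappa(S)=\log\det(I+A_S/\kappa)$ and its marginal gain $\Delta_{\kappa,x}(S)$.

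### 4.2 Extrapolation to the True Utility

Set $\ell=\lfloor(\log k)/25\rfloor$ and $a=2\sqrt{k/m}$. For $1\le i\le\ell$, put $a_i=a(1+i/\ell)$ and $\kappa_i=a_i^2$.

**Lemma 2 (Ridge extrapolation).** *There are explicit weights $w_1,\dots,w_\ell$ with $\sum_i|w_i|\le k^{1/8}$ such that, for all $S$ and $x\notin S$,*

$$\Bigl|\Delta_x(S)-\sum_iw_i\Delta_{\kappa_i,x}(S)\Bigr|\le4\epsilon_m .$$

The weights and the proof are in Appendix E.

### 4.3 Selection with a Single Projection

The current set depends on $\Pi$, so an accuracy bound for each fixed set does not suffice. Randomizing the greedy choice limits how much the selected set reveals about $\Pi$.

**Algorithm 1 (REX).** The input is the list of outputs $\tilde g_x$ and the budget $k$.

1. Set $S\leftarrow\varnothing$ and $\beta=k^{1/8}$.
2. Repeat $k$ times:
   - Compute $s_x(S)=\sum_iw_i\widehat\Delta_{\kappa_i,x}(S)$ for every $x\notin S$.
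   - Add to $S$ one $x\notin S$, drawn with probability proportional to $e^{\beta s_x(S)}$.
3. Return $S$.

The exhaustive selector of Theorem 2(b) maximizes $\sum_iw_i\widehat F_{\kappa_i}(S)$ over $|S|\le k$.

## 5 Related Work

**Projection-based Methods.** Random projections of gradients are common in data selection (Xia et al., 2024), and Lee et al. (2026) observe that diversity-based selection is stable under strong projection. The best previous worst-case guarantee we know is that of Magen and Zouzias (2008). They preserve all $k$-dimensional volumes up to $(1\pm\epsilon)^k$ in $O(k\log n/\epsilon^2)$ dimensions, without a norm bound. The implicit ridge effect of sketching is known, and our correction in Section 4.1 is the equivalence of LeJeune et al. (2024, Theorem 4.1). Their result is asymptotic and concerns a fixed matrix of bounded norm. We need a quantitative version for adaptively chosen matrices.

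**Spectrum Estimation.** Li et al. (2014) and Kong and Valiant (2017) show that the $j$th spectral moment of a $k\times k$ covariance takes order $k^{1-2/j}$ samples, for fixed $j$. Yang (2026) gives near-optimal bounds for sketching Schatten norms. For quantum states, Fanizza et al. (2026) prove a nearly quadratic lower bound for spectrum estimation, and Bakshi et al. (2026) obtain optimal logarithmic savings through Chebyshev moments. Our priors follow the Chebyshev moment-matching method of Wu and Yang (2019). Our Gaussian calculation uses the standard likelihood ratio of the spiked model (see Onatski et al., 2013).

**Communication and Adaptivity.** Our $b$-bit bound combines chi-square contraction (Acharya et al., 2020) with hypercontractivity, used in communication complexity by Gavinsky et al. (2007). Softmax greedy selection comes from private optimization (Gupta et al., 2010). We control its bias by mutual information, following Russo and Zou (2016). We bound that information by a log-Sobolev argument, as in Aras et al. (2019). The proof of Theorem 3 uses a discrete envelope argument (Milgrom and Segal, 2002).

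In summary, the closest results either preserve all volumes using more than $k$ dimensions or estimate a single spectrum. We know of no earlier sharp bound for Fisher selection from a linear proxy, and no earlier near-linear bound for arbitrary per-example encodings.

## 6 Conclusion and Future Work

For bounded gradients and data-independent proxies, the proxy in Fisher selection can be made smaller than the budget, but in the worst case only by logarithmic factors. For linear proxies the threshold is $k/\log^2k$. These are asymptotic statements with unoptimized constants. They do not contradict SPICE's experiments, and we report none of our own.

Two questions remain open. The optimal number of bits lies between $k/\log^5k$ and $k/\log k$. Also, our upper bound is additive, and a multiplicative version for $\mathrm{OPT}=o(k)$ would be useful.

# Appendix

## A Proof: Moment-Matched Spectra

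In Appendices A–D, $k$ is large and $p=\lceil3\log k\rceil$. We write $\phi(\lambda)=\log(1+\lambda)/\lambda$, which decreases to zero.

**Lemma 3.** *Let $4\le\Lambda\le B/4$. There are probability measures $\pi_\pm$ on $[0,B]$, with mean $1$ and equal moments through order $p$, such that:*

*(i) $\pi_-$ is supported on $\{0\}\cup[\Lambda,B]$, so $\int\log(1+\lambda)\,d\pi_-\le\phi(\Lambda)$;*

*(ii) $\pi_+(\{1\})\ge\exp(-3p\sqrt{\Lambda/B})$;*

*(iii) if $\Lambda=4$, then $\int\log(1+\lambda)\,d(\pi_+-\pi_-)\ge0.1\exp(-10p/\sqrt B)$.*

*Proof.* Take the nodes $t_j=\Lambda+(B-\Lambda)\sin^2(\pi j/2p)$ for $0\le j\le p$. Let $\omega_j$ be the value at $1$ of the $j$th Lagrange basis polynomial. Its sign is $(-1)^j$. The Chebyshev polynomial $T_p\bigl(\frac{B+\Lambda-2t}{B-\Lambda}\bigr)$ equals $(-1)^j$ at $t=t_j$. Hence, with $y=\sqrt{\Lambda/B}\le1/2$,

$$\sum_j|\omega_j|=T_p\Bigl(\frac{B+\Lambda-2}{B-\Lambda}\Bigr)\le\Bigl(\frac{1+y}{1-y}\Bigr)^p\le e^{3py}.$$

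Define

$$\nu_+=\delta_1+\sum_{j\text{ odd}}|\omega_j|\delta_{t_j},\qquad \nu_-=\sum_{j\text{ even}}\omega_j\delta_{t_j}.$$

These measures agree on polynomials of degree at most $p$. Their common mass $Z$ is at most $e^{3py}$. Put $\pi_\pm(d\lambda)=\nu_\pm(d\lambda)/(Z\lambda)$ on $[1,B]$, and place the remaining probability at $0$. This gives the moment conditions, (i) and (ii).

For (iii), use $\phi(\lambda)=\int_1^\infty\frac{du}{u(u+\lambda)}$ and the interpolation remainder of $1/(u+\lambda)$:

$$\int\log(1+\lambda)\,d(\pi_+-\pi_-)=\frac1Z\int_1^\infty\frac1{u(u+1)}\prod_{j=0}^p\frac{t_j-1}{t_j+u}\,du .$$

The integrand is positive. For $u\le2$, the $j$th factor is at least $e^{-4/t_j}$. Since $\sin(\pi j/2p)\ge j/p$,

$$\sum_j\frac1{t_j}\le\frac14+\int_0^\infty\frac{dv}{4+(B-4)v^2/p^2}\le\frac14+\frac p{\sqrt B}.$$

Integrating over $[1,2]$ and using $Z\le e^{6p/\sqrt B}$ gives the lower bound $\log(4/3)\,e^{-1}e^{-10p/\sqrt B}$. ∎

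## B Proof: Hiding from Linear Proxies

We prove Proposition 1(a) and (c). Adding zero rows to $\Pi$ increases $m$, so assume $\sqrt k\le m\le k/2048$. Put

$$r=16m,\qquad B=\frac k{128m},\qquad N=\lfloor k/8\rfloor .$$

Under $\mathcal K_\pm$, the matrix $K$ has Haar-distributed eigenvectors. Its eigenvalues are $N$ independent draws $\lambda_l\sim\pi_\pm$, then $r$ copies of $B$, and then zeros.

**Diagonal.** We have $\mathbb E\operatorname{tr}K\le k/4$. By Chernoff's bound, $\operatorname{tr}K\le0.3k$ except with probability $e^{-ck/B}$. Given the eigenvalues, $\sqrt{K_{xx}}$ is a $\sqrt B$-Lipschitz function of a uniform unit vector, with mean square $\operatorname{tr}K/k$. Concentration on the sphere therefore gives $\max_xK_{xx}\le0.4$ except with probability $Cke^{-ck/B}\le k^{-2}$.

**Reduction to one eigenvalue.** Fix $\Pi$. The outputs on (1) are a fixed affine function of $Y=XV$, for some $V$ with $m$ orthonormal columns. Given $K$, the columns of $Y$ are independent $N(0,K)$.

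The law of $Y$ is invariant under left orthogonal transformations. So $Y$ can be generated from $Y^\top Y$ by the same random procedure under both hypotheses. Moreover,

$$Y^\top Y\overset d=B\sum_{l=1}^rz_lz_l^\top+\sum_{l=1}^N\lambda_lz_l'z_l'^\top ,$$

with independent standard Gaussian vectors in $\mathbb R^m$.

Change the priors of the $\lambda_l$ one at a time. Adding an independent matrix cannot increase total variation. It thus suffices to bound by $k^{-3}$ the distance between the two laws of

$$W=\sum_{l=1}^rz_lz_l^\top+(1-\vartheta)z_0z_0^\top,\qquad \vartheta=1-\lambda/B,\quad\lambda\sim\pi_\pm .$$

**One eigenvalue.** We may assume $\vartheta<1$. Indeed, multiplying $\vartheta$ by a constant less than $1$ preserves moment matching, and total variation is lower semicontinuous under weak convergence.

The matrix $W$ is the Gram matrix of $m$ independent samples from $N(0,I_{r+1}-\vartheta uu^\top)$, where $u$ is a uniform unit vector. Let $L_{\vartheta,u}$ be their likelihood ratio with respect to standard Gaussian samples. A Gaussian integral gives

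$$\mathbb E_0[L_{\vartheta,u}L_{\vartheta',u'}]=\bigl(1-\vartheta\vartheta'\langle u,u'\rangle^2\bigr)^{-m/2}.$$

Write $(y)_j$ for the rising factorial, so that $\mathbb E\langle u,u'\rangle^{2j}=(1/2)_j/((r+1)/2)_j$. The two mixture likelihood ratios $L_\pm$ then satisfy

$$\|L_+-L_-\|_2^2=\sum_{j\ge0}\frac{(m/2)_j(1/2)_j}{j!\,((r+1)/2)_j}\Bigl(\int\vartheta^j\,d(\pi_+-\pi_-)\Bigr)^2\le\sum_{j>p}\frac{(m/2)_j}{(8m)_j}.$$

Gauss's identity $\sum_{j\ge0}(y)_j/(v)_j=(v-1)/(v-y-1)$ holds for $v>y+1$. Together with $p\le m/2$, it shows that the last sum equals

$$\frac{(m/2)_{p+1}}{(8m)_{p+1}}\cdot\frac{8m+p}{7.5m-1}\le2\cdot8^{-p-1}.$$

The total variation is therefore at most $e^{-p}\le k^{-3}$, and the pair is hidden.

**Information.** We have $\mathcal I_\pm=N\int\log(1+\lambda)\,d\pi_\pm+r\log(1+B)$.

For (a), fix $\Lambda\ge4$ with $\phi(\Lambda)\le\gamma$, and take $m=\lfloor k/(128\Lambda p^2)\rfloor$. Then $B\ge\Lambda p^2$, and Lemma 3 gives

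$$\mathcal I_+\ge Ne^{-3}\log2\ge k/500,\qquad \mathcal I_-\le(N+rB)\phi(\Lambda)\le\gamma k .$$

For (c), take $\Lambda=4$ and apply Lemma 3(iii), noting that $p/\sqrt B\le46\sqrt{m/k}\,\log k$. If the original $m$ was below $\sqrt k$, the padding changes the resulting bound only by a constant factor. ∎

## C Proof: Hiding from Arbitrary $b$-Bit Proxies

Nonlinear maps destroy the additive structure used above. We instead let the prior control the probability that an example contains a hidden direction. The likelihood is then a polynomial in that probability.

### C.1 One Hidden Direction

Let $z,\xi_1,\dots,\xi_k$ be independent standard Gaussian vectors of any common dimension. Given $q\in[0,1]$, let $u_1,\dots,u_k$ be independent, each equal to $+1$ or $-1$ with probability $q/2$ apiece and to $0$ otherwise. For maps $f_x$ into $\{0,1\}^b$ with $b\ge2$, and numbers $0\le\rho_x\le\rho<1$, put

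$$Y_x=f_x\Bigl(\rho_xu_xz+\sqrt{1-\rho_x^2u_x^2}\;\xi_x\Bigr).$$

**Lemma 4.** *Let $s_0=\lceil5\log k\rceil$ and $\eta=2e\rho^2s_0b$. Assume $k\rho^2\ge1$ and $ek\rho^2\eta\le e^{-2}$. If two priors on $q$ have equal moments through order $p$, the two laws of $(Y_1,\dots,Y_k)$ are within total variation $k^{-4}+e^{-p}$.*

*Proof.* Let $h^{=j}$ be the degree-$j$ Hermite component of a function $h$. Define

$$\mathsf T_\tau h=\sum_{j\ge0}\tau^jh^{=j},\qquad \mathsf A_\tau h=\sum_{j\ge1}\tau^{2j}h^{=2j}.$$

Gaussian hypercontractivity (Nelson, 1973) states that $\|\mathsf T_\tau h\|_s\le\|h\|_{s'}$ when $1<s'\le s$ and $\tau^2\le(s'-1)/(s-1)$. For $s\ge2$ and $\rho^2s\le\tau^2\le1$, it implies

$$\|\mathsf A_{\rho_x}h\|_s\le\|\mathsf A_{\rho_x\sqrt s}h\|_2\le\frac{\rho^2s}{\tau^2}\|\mathsf T_\tau h\|_2 .\tag{2}$$

Let $Q_x$ be the law of $f_x(\xi_x)$, and discard outputs of probability zero. Put

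$$h_{x,y}=\mathbf 1\{f_x=y\}/Q_x(y),\qquad a_{x,y}=\mathsf A_{\rho_x}h_{x,y}.$$

Given $z$ and $q$, the density of the outputs with respect to $\prod_xQ_x$ is

$$\prod_x\bigl(1+q\,a_{x,y_x}(z)\bigr),\qquad\text{and}\qquad\sum_yQ_x(y)a_{x,y}(z)=0.\tag{3}$$

*Truncating $z$.* Define $\Psi_x(z)^2=\sum_yQ_x(y)a_{x,y}(z)^2$. With $\tau^2=1/b$, hypercontractivity gives

$$\|\mathsf T_\tau h_{x,y}\|_2\le\|h_{x,y}\|_{1+1/b}\le Q_x(y)^{-1/b}.$$

Our assumptions imply $\eta\le1$, and hence $\rho^2s_0\le1/b$. By Minkowski's inequality, (2) and concavity,

$$\|\Psi_x\|_{s_0}^2\le(\rho^2s_0b)^2\sum_yQ_x(y)^{1-2/b}\le4(\rho^2s_0b)^2=(\eta/e)^2 .$$

Markov's inequality and a union bound show that $\mathcal G=\{z:\max_x\Psi_x(z)\le\eta\}$ has probability at least $1-k^{-4}$. This set does not depend on $q$.

*Correlations.* Put $\Gamma_x(z,z')=\sum_yQ_x(y)a_{x,y}(z)a_{x,y}(z')$. For independent standard Gaussian $z,z'$, we claim that

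$$\|\Gamma_x\mathbf 1_{\mathcal G\times\mathcal G}\|_s\le\rho^2s\eta\qquad\text{for every }s\ge2.\tag{4}$$

For fixed $z'$, we have $\Gamma_x(\cdot,z')=\mathsf A_{\rho_x}h$, where $h(\xi)=a_{x,f_x(\xi)}(z')$. This function has $\|h\|_2=\Psi_x(z')$. If $\rho^2s\le1$, then (4) follows from (2) with $\tau=1$. If $\rho^2s>1$, Cauchy–Schwarz gives $|\Gamma_x|\le\eta^2\le\rho^2s\eta$ on $\mathcal G\times\mathcal G$.

*Expansion.* Integrate (3) over $z\in\mathcal G$ and subtract the two mixtures over $q$. The result is

$$D(y)=\sum_{J\subseteq[k],\ |J|>p}\theta_{|J|}\,\mathbb E_z\Bigl[\mathbf 1_{\mathcal G}\prod_{x\in J}a_{x,y_x}(z)\Bigr],$$

where $\theta_s\in[-1,1]$ is the difference of the $s$th moments. By (3), terms with different $J$ are orthogonal under $\prod_xQ_x$. Hölder's inequality and (4) give

$$\|D\|_2^2\le\sum_{|J|>p}\mathbb E\Bigl[\mathbf 1_{\mathcal G\times\mathcal G}\prod_{x\in J}|\Gamma_x|\Bigr]\le\sum_{s>p}\binom ks(\rho^2s\eta)^s\le\sum_{s>p}(ek\rho^2\eta)^s\le e^{-2p}.$$

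Restoring $z\notin\mathcal G$ adds at most $k^{-4}$ to the total variation. ∎

### C.2 Proof of Proposition 1(b)

Fix $\Lambda\ge4$ and $\sigma\in(0,1/4]$ with $\phi(\Lambda)+\sigma\le\gamma$. Put $B=\Lambda p^2$ and $N=\lfloor(1-\sigma)k/4\rfloor$.

Draw $\lambda_1,\dots,\lambda_N$ independently from $\pi_\pm$. Given these, draw independent $u_{xl}\in\{0,\pm1\}$, each sign having probability $\lambda_l/(2B)$. Let $V=\sqrt{B/k}\,(u_{xl})\in\mathbb R^{k\times N}$, with rows $V_x$, and set

$$v_x=\max\{0,\tfrac14-\|V_x\|^2\},\qquad K=VV^\top+\operatorname{diag}(v_x).$$

Both priors have mean $1$. Hence $\|V_x\|^2$ is $B/k$ times a $\mathrm{Binomial}(N,1/B)$ variable, even if different columns use different priors. By Chernoff's bound, except with probability $k^{-4}$,

$$\sigma/8\le\tfrac14-\|V_x\|^2\le\sigma/2\quad\text{for all }x.\tag{5}$$

On this event $K_{xx}=1/4$ for every $x$.

**Hiding.** Realize the rows in (1) as $X_x=\sum_lV_{xl}z_l+\sqrt{v_x}\,\xi_x$, with independent standard Gaussian vectors. Change the priors one column at a time.

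When changing column $l$, condition on all other columns and their vectors $z_{l'}$. Put $\bar v_x=\frac14-\sum_{l'\ne l}V_{xl'}^2$. By (5), all $\bar v_x\ge\sigma/8$ except with probability $k^{-4}$. In that case $X_x$ is a fixed vector plus

$$\sqrt{\bar v_x}\Bigl(\rho_xu_{xl}z_l+\sqrt{1-\rho_x^2u_{xl}^2}\;\xi_x\Bigr),\qquad \rho_x^2=\frac B{k\bar v_x}\le\rho^2:=\frac{8B}{\sigma k}.$$

Absorb the fixed shift and scaling into $f_x$, and apply Lemma 4 with $q=\lambda_l/B$. Its hypotheses hold when

$$2\le b\le\frac{c\,\sigma^2k}{\Lambda^2p^4s_0},$$

and the right side has order $k/\log^5k$. Smaller $b$ is covered by padding. Summing over columns bounds the total variation by $N(2k^{-4}+k^{-3})\le k^{-2}$.

**Information.** The function $A\mapsto\log\det(I+A)$ is subadditive on positive semidefinite matrices. Column $l$ of $V$ has conditional mean squared norm $\lambda_l$. Jensen's inequality, Lemma 3(i) and (5) give

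$$\mathcal I_-\le N\phi(\Lambda)+\sigma k\le\gamma k .$$

Under $\pi_+$, let $H$ be the Gram matrix of the $N_1$ columns with $\lambda_l=1$. Its diagonal entries have mean $1$ and second moment at most $1+B/k$. Its off-diagonal entries have second moment $1/k$. Since $\log(1+t)\ge t-t^2/2$ for $t\ge0$,

$$\mathbb E[\log\det(I+H)\mid N_1]\ge N_1\Bigl(1-\frac{1+B/k+N/k}2\Bigr)\ge\frac{N_1}3 .$$

By Lemma 3(ii), $\mathcal I_+\ge Ne^{-3}/3\ge k/500$. ∎

## D Proof: From Hidden Pairs to Selection Lower Bounds

**Proof of Lemma 1.** The standard singular-value bounds for Gaussian matrices give, with the stated probability,

$$(1-k^{-1/3})K\preceq\frac{XX^\top}{d-1}\preceq(1+k^{-1/3})K .$$

All entries of the middle matrix then have absolute value below $1/2$. The first coordinate in (1) adds $1/2$ to every entry, so all norms are below $1$ and all inner products are positive. The multiplicative error changes the utility by at most $k^{-1/3}\operatorname{tr}K_S\le k^{2/3}$. The added rank-one matrix changes it by at most $\log(1+k)$. ∎

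In the next two proofs, the diagonal bound and the conclusion of Lemma 1 fail with total probability $O(k^{-2})$. Since $F^K(S)\le k\log(1+k)$ always holds, these failures change expectations of $F^K$ by $o(1)$.

**Proof of Theorem 1.** Put $c_0=1/1000$ and $M=\lceil4/(\delta c_0)\rceil$. Apply Proposition 1(a) or (b) with $\gamma=\delta c_0/(4M)$.

Let $K$ be block diagonal with $M$ independent blocks. A uniformly random block has law $\mathcal K_+$, and the others have law $\mathcal K_-$. Generate the gradients by (1).

Whichever block is informative, the selector's view is within total variation $k^{-2}$ of its view when all blocks have law $\mathcal K_-$. The expected number of examples it selects from the informative block is therefore at most $k/M+1/k$. Each contributes at most $1$ when the diagonal bound holds. Each other block contributes at most its full utility. Hence

$$\mathbb EF^K(S)\le k/M+M\gamma k+o(k)\le\delta c_0k/2+o(k).$$

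Suppose the theorem fails. Then $\mathbb EF(S)\ge\delta(\mathrm{OPT}-c_0k)$ on every conflict-free instance. Averaging with Lemma 1 and using $\mathcal I_+\ge2c_0k$ gives $\mathbb EF^K(S)\ge\delta c_0k-o(k)$. This is a contradiction for large $k$. ∎

**Proof of Theorem 3.** Take the pair from Proposition 1(c). Append $k$ *decoys* as a separate diagonal block $(e^t-1)I_k$, where $0\le t\le t_*:=\log1.4$. Each selected decoy adds exactly $t$ to $F^K$. Define

$$U_\pm(t)=\mathbb E\max_{|S|\le k}F^K(S),\qquad D_\pm(t)=\mathbb E[\text{number of selected decoys}].$$

Then $U_\pm(0)=\mathcal I_\pm$. Hadamard's inequality gives $U_\pm(t_*)=kt_*+o(1)$. Since the pair is hidden, $|D_+(t)-D_-(t)|\le1/k$.

Suppose the selector loses at most $\epsilon k$ on every conflict-free instance, with $\epsilon\le1/2$. By Lemma 1, its average loss for $F^K$ is at most $\epsilon'k$, where $\epsilon'=\epsilon+5k^{-1/3}$. Evaluating the set chosen at parameter $t$ under parameter $t'$ gives

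$$U_\pm(t')\ge U_\pm(t)-\epsilon'k+(t'-t)D_\pm(t).$$

Let $J=\lceil\epsilon'^{-1/2}\rceil$ and $h=t_*/J$. Sum this inequality upward along the grid $\{jh\}$ for $+$, and downward for $-$:

$$U_+(t_*)-U_+(0)\ge h\sum_{j=0}^{J-1}D_+(jh)-J\epsilon'k,$$

$$U_-(t_*)-U_-(0)\le h\sum_{j=1}^{J}D_-(jh)+J\epsilon'k .$$

Subtracting yields

$$\mathcal I_+-\mathcal I_-\le hk+2J\epsilon'k+O(1)\le5\sqrt{\epsilon'}\,k .$$

Proposition 1(c) now gives $\epsilon'\ge c\,k^{-C\sqrt{m/k}}$. When $m/k$ is below a small absolute constant, this bound is at least $ck^{-1/4}$, which absorbs the term $5k^{-1/3}$. ∎

## E Proof: Ridge Extrapolation

We prove Lemma 2 with a Chebyshev–Markov rational function. Put

$$\mathsf b(v)=\prod_{i=1}^\ell\frac{a_i+v}{a_i-v},\qquad \mathsf C(\lambda)=\frac{\mathsf b(v)+\mathsf b(-v)}2,\qquad v^2=-\lambda .$$

The function $\mathsf C$ is rational in $\lambda$, is bounded at infinity, and has simple poles at the points $-\kappa_i$.

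For $\lambda\ge0$, the number $v$ is imaginary, so $|\mathsf C(\lambda)|\le1$. Also $\mathsf C(-1)\ge1$, and

$$\mathsf C(-1)\ge\tfrac12\mathsf b(1)\ge\tfrac12\exp\Bigl(2\sum_i1/a_i\Bigr)\ge\tfrac12e^{\ell/a}.$$

Partial fractions give

$$\frac{1-\mathsf C(\lambda)/\mathsf C(-1)}{1+\lambda}=\sum_i\frac{w_i}{\lambda+\kappa_i},\qquad w_i=\frac{2\kappa_i}{(\kappa_i-1)\mathsf C(-1)}\prod_{j\ne i}\frac{a_j+a_i}{a_j-a_i}.$$

Since $\kappa_i\ge4$,

$$\sum_i|w_i|\le\frac83\sum_{i=1}^\ell\frac{(4\ell)^{\ell-1}}{(i-1)!\,(\ell-i)!}=\frac{8^\ell\ell^\ell}{3\,\ell!}\le(8e)^\ell\le k^{1/8}.$$

Let $\psi(\lambda)=\log(1+\lambda)-\sum_iw_i\log(1+\lambda/\kappa_i)$. On $[0,\infty)$ we have shown that $|\psi'|\le2e^{-\ell/a}\le4\epsilon_m$.

Adding $g_xg_x^\top$ does not decrease any ordered eigenvalue of $A_S$, and it increases their sum by at most $1$. So it changes $\operatorname{tr}\psi(A_S)$ by at most $4\epsilon_m$, which is the claim. ∎

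## F Proof: Accuracy and Stability of the Scores

If $m<k/\log^2k$, then $\epsilon_m\ge e^{-1/50}$ and Theorem 2 holds for any output. So assume $m\ge k/\log^2k$. The notation $\widetilde O$ hides fixed powers of $\log k$. Fix $\kappa\in\{\kappa_1,\dots,\kappa_\ell\}$, and write $\mu(P)=\mu_\kappa(P)$.

### F.1 A Good Event

Let $G$ have rows $g_x^\top$. We use Theorem 1 of Raskutti et al. (2010). If $Y\in\mathbb R^{m\times n}$ has independent $N(0,\Sigma)$ rows and $\max_j\Sigma_{jj}\le1$, then with probability at least $1-Ce^{-cm}$,

$$\frac{\|Yv\|}{\sqrt m}\ge\frac14\|\Sigma^{1/2}v\|-9\sqrt{\frac{\log n}m}\,\|v\|_1\qquad\text{for all }v .$$

Let $\mathcal E$ be the set of $\Pi$ for which this holds with $Y=\sqrt m\,\Pi G^\top$ and $\Sigma=GG^\top$, and for which every $\|\tilde g_x\|^2\le3/2$. Then $\Pr(\mathcal E^c)\le Ce^{-cm}$.

For $|T|\le k$ and $\mu\ge1$, put $H_T=\mu I+G_T\Pi^\top\Pi G_T^\top$. On $\mathcal E$, the bound $\|v\|_1\le\sqrt k\|v\|$ gives

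$$\|G_T^\top v\|\le R\sqrt{v^\top H_Tv},\qquad R=40\sqrt{(k/m)\log n}=\widetilde O(1).\tag{6}$$

### F.2 The Corrected Ridge

Let $\chi_P(\mu)=m/\operatorname{tr}(P+\mu I)^{-1}$. Cauchy–Schwarz gives $\chi_P'\ge1$. Comparing harmonic and arithmetic means gives $\mu\le\chi_P(\mu)\le\mu+\operatorname{tr}P/m$. Since $\partial_\mu\Phi_\kappa=m/\chi_P-m/\kappa$, we obtain

$$\operatorname{tr}P\le2k\quad\Longrightarrow\quad\chi_P(\mu(P))=\kappa .\tag{7}$$

Suppose $P'=P+zz^\top$ and $\operatorname{tr}P'\le2k$. By interlacing, this update lowers $\operatorname{tr}(P+\mu I)^{-1}$ by an amount in $[0,1/\mu]$. Hence $0\le\kappa-\chi_P(\mu(P'))\le2\kappa/m$, and so

$$|\mu(P)-\mu(P')|\le2\kappa/m .\tag{8}$$

For $|S|<k$ and $x\notin S$, write $q(\mu)=\tilde g_x^\top(P_S+\mu I)^{-1}\tilde g_x$. On $\mathcal E$ and for $\mu\ge2$, we have $q\le1$ and $|q'|\le1/2$. Evaluate each of the two maxima defining $\widehat F_\kappa(S)$ and $\widehat F_\kappa(S\cup\{x\})$ at the other's maximizer. With (8), this gives on $\mathcal E$

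$$0\le\widehat F_\kappa(S\cup\{x\})-\widehat F_\kappa(S)-\widehat\Delta_{\kappa,x}(S)\le\kappa/m .\tag{9}$$

### F.3 Stability

**Lemma 5.** *As functions of $\Pi\in\mathcal E$ in the Frobenius norm, $\widehat\Delta_{\kappa,x}(S)$ is $\widetilde O(1)$-Lipschitz for $|S|<k$, and $\widehat F_\kappa(S)$ is $\widetilde O(\sqrt k)$-Lipschitz for $|S|\le k$.*

*Proof.* Let $\Pi,\Pi'\in\mathcal E$ and $D=\|\Pi-\Pi'\|_F$. Primes on matrices refer to $\Pi'$. The triangle inequality and (6) give

$$H_T'\preceq(1+RD)^2H_T,\qquad \operatorname{tr}(H_T^{-1}H_T')\le\bigl(\sqrt{|T|}+RD\bigr)^2 .\tag{10}$$

The same holds with the two projections exchanged.

By the arithmetic–geometric mean inequality, the second bound gives $|\log\det H_T'-\log\det H_T|\le2\sqrt k\,RD$. The quantity $\Phi_\kappa(P_T,\mu)-\log\det H_T$ does not depend on $\Pi$. Maximizing over $\mu$ proves the claim for $\widehat F_\kappa$.

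The matrices $H_T$ and $P_T+\mu I$ have the same eigenvalues, apart from copies of $\mu$. So the first bound in (10) shows that $\chi_{P_S}(\mu)$ changes by a factor of at most $e^{2RD}$. By (7) and $\chi'\ge1$,

$$|\mu(P_S)-\mu(P_S')|\le\kappa\min\{1,e^{2RD}-1\}\le4\kappa RD .$$

For fixed $\mu$, the Schur complement formula gives $\mu(1+q(\mu))=\min_{v:\,v_x=1}v^\top H_{S\cup\{x\}}v$. Thus $\log(1+q(\mu))$ changes by at most $2RD$. Combining the last two bounds with $|q'|\le1/2$ proves the claim for $\widehat\Delta_{\kappa,x}$. ∎

### F.4 Accuracy for a Fixed Set

**Lemma 6.** *Fix $|S|<k$ and $x\notin S$. There is an $\widetilde O(1)$-Lipschitz function $\Delta^\circ_{\kappa,x}(S)$ of $\Pi\in\mathbb R^{m\times d}$ that equals $\widehat\Delta_{\kappa,x}(S)$ on $\mathcal E$ and satisfies*

$$\mathbb E\,|\Delta^\circ_{\kappa,x}(S)-\Delta_{\kappa,x}(S)|=\widetilde O(k^{-1/2}).$$

*Proof.* Work in an orthonormal eigenbasis $e_1,\dots,e_d$ of $A_S$, with eigenvalues $\lambda_j$. The vectors $z_j=\Pi e_j$ are independent $N(0,I/m)$, and $P:=P_S=\sum_j\lambda_jz_jz_j^\top$. Put

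$$Q=\Pi^\top(P+\mu(P)I)^{-1}\Pi .$$

Changing the sign of one $z_j$ preserves $P$, so $\mathbb EQ$ is diagonal. With $P_j=P-\lambda_jz_jz_j^\top$, the Sherman–Morrison formula gives

$$Q_{jj}=\frac\zeta{1+\lambda_j\zeta},\qquad \zeta=z_j^\top(P_j+\mu(P)I)^{-1}z_j .$$

Define $\zeta'$ in the same way, with $\mu(P_j)$ in place of $\mu(P)$. We use three facts.

- On $\mathcal E$, (8) gives $|\zeta-\zeta'|\le2\|z_j\|^2/m$.
- Given $P_j$ with trace at most $2k$, the variable $\zeta'$ has mean $1/\kappa$ by (7), and variance at most $1/m$.
- Always $\zeta\le\|z_j\|^2$, so $\mathcal E^c$ contributes only $Ce^{-cm}$.

It follows that $\mathbb E|\zeta-1/\kappa|\le C/\sqrt m$. The map $t\mapsto t/(1+\lambda_jt)$ is $1$-Lipschitz on $[0,\infty)$. Therefore

$$\|\mathbb EQ-(A_S+\kappa I)^{-1}\|\le C/\sqrt m .$$

On $\mathcal E$, the function $g_x^\top Qg_x=e^{\widehat\Delta_{\kappa,x}(S)}-1$ takes values in $[0,1]$ and is $\widetilde O(1)$-Lipschitz. Extend it to a function $q^\circ$ of all $\Pi$ with the same range and Lipschitz constant.

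The extension changes the mean by at most $Ce^{-cm}$. The Gaussian Poincaré inequality bounds the standard deviation of $q^\circ$ by $\widetilde O(m^{-1/2})$. Since $\Delta_{\kappa,x}(S)=\log(1+g_x^\top(A_S+\kappa I)^{-1}g_x)$, the function $\Delta^\circ_{\kappa,x}(S)=\log(1+q^\circ)$ has the required properties. ∎

## G Proof: Guarantee of REX

### G.1 Polynomial-Time Selection

We prove Theorem 2(a). Replace each $\widehat\Delta$ in Algorithm 1 by its extension $\Delta^\circ$. This does not change the algorithm on $\mathcal E$, so it changes the expected utility by at most $Cke^{-cm}$.

Regard the modified scores $s_x(S)$ as functions of the standard Gaussian matrix $W=\sqrt m\,\Pi$. By Lemmas 2 and 6, they are $L$-Lipschitz with $L=\widetilde O(k^{-3/8})$. For each fixed $S$ and $x$,

$$|\mathbb Es_x(S)-\Delta_x(S)|\le4\epsilon_m+\widetilde O(k^{-3/8}).\tag{11}$$

**Information revealed by the selection.** Let $\tau=(x_1,\dots,x_k)$ be the selected sequence, $S_t$ its first $t$ elements, and $P(\tau\mid W)$ its conditional probability.

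The Gaussian log-Sobolev inequality (Gross, 1975) states that $\operatorname{Ent}(f)\le\frac12\mathbb E[\|\nabla f\|^2/f]$ for positive $f$. Apply it to each $P(\tau\mid\cdot)$ and sum over $\tau$. This bounds the mutual information by

$$\mathrm{MI}(W;\tau)\le\tfrac12\,\mathbb E\|\nabla_W\log P(\tau\mid W)\|^2 .$$

For almost every $W$,

$$\nabla_W\log P(\tau\mid W)=\beta\sum_{t=1}^k\Bigl(\nabla s_{x_t}(S_{t-1})-\mathbb E[\nabla s_{x_t}(S_{t-1})\mid W,S_{t-1}]\Bigr).$$

Given $W$, the summands are martingale differences with second moment at most $L^2$. Hence

$$\mathrm{MI}(W;\tau)\le\tfrac12k\beta^2L^2=\widetilde O(k^{1/2}).$$

**Accuracy on the selected sets.** For fixed $S$, let $e(W,S)=\max_{x\notin S}|s_x(S)-\mathbb Es_x(S)|$. Gaussian concentration gives, for every $\theta>0$,

$$\log\mathbb Ee^{\theta e(W,S)}\le\log(2n)+\theta^2L^2/2 .$$

Apply the Donsker–Varadhan inequality to the joint law of $(W,S_{t-1})$ and the product of its marginals. Optimizing $\theta$ yields

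$$\mathbb E\,e(W,S_{t-1})\le L\sqrt{2\bigl(\mathrm{MI}(W;\tau)+\log(2n)\bigr)}=\widetilde O(k^{-1/8}).\tag{12}$$

**Greedy recursion.** The expected score of a softmax draw is within $(\log n)/\beta$ of the largest score. Combining this with (11), (12) and submodularity gives

$$\mathbb E\Delta_{x_t}(S_{t-1})\ge\frac{\mathrm{OPT}-\mathbb EF(S_{t-1})}k-8\epsilon_m-\widetilde O(k^{-1/8}).$$

Since $\epsilon_m\ge k^{-1/50}$, the last term is at most $\epsilon_m$ for large $k$. Unrolling the recursion gives $\mathbb EF(S_k)\ge(1-1/e)\,\mathrm{OPT}-9\epsilon_mk$. ∎

### G.2 Exhaustive Selection

We prove Theorem 2(b). Fix $|S|\le k$. Since $\widehat F_\kappa(\varnothing)=0$, summing (9) and Lemma 6 along a chain ending at $S$ gives

$$\mathbb E\bigl[\mathbf 1_{\mathcal E}\,|\widehat F_\kappa(S)-F_\kappa(S)|\bigr]=\widetilde O(\sqrt k).$$

By Lemma 5, $\widehat F_\kappa(S)$ has an $\widetilde O(\sqrt k)$-Lipschitz extension from $\mathcal E$. By Markov's inequality, its median is within $\widetilde O(\sqrt k)$ of $F_\kappa(S)$. It deviates from that median by more than $t$ with probability at most $2\exp(-mt^2/\widetilde O(k))$.

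Choose $t=\widetilde O(\sqrt k)$ large enough for a union bound over all $\ell$ ridges and at most $(n+1)^k$ sets. Then apply Lemma 2 along a chain. With probability at least $1-1/k$,

$$\max_{|S|\le k}\Bigl|\sum_iw_i\widehat F_{\kappa_i}(S)-F(S)\Bigr|\le4\epsilon_mk+\widetilde O(k^{5/8})\le5\epsilon_mk .$$

The maximizer of the estimate therefore loses at most $10\epsilon_mk+1$ in expectation. ∎

### G.3 Precision and Bit Complexity

Clip each coordinate of $\tilde g_x$ to $[-2,2]$ and round it to a multiple of $k^{-10}$. This uses $O(m\log k)$ bits per example.

On $\mathcal E$, each $P_S$ changes by $O(k^{-8})$ in norm and keeps trace at most $2k$. By (7) and $\chi'\ge1$, each corrected ridge changes by $\widetilde O(k^{-8})$. Each score then changes by at most $k^{-7}$. The probability of any selected sequence changes by a factor of at most $\exp(2\beta k^{-6})$, so Theorem 2(a) continues to hold.

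The same estimate shows that polynomial precision suffices in the computation. In particular, each $\mu_\kappa(P_S)$ can be found by bisection, and REX runs in polynomial time. Taking $m=O_\epsilon(k/\log^2k)$ gives the bound of $O_\epsilon(k/\log k)$ bits stated in Section 2.3. ∎
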